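# Linear and second-order cone programs of width τ in Õ(Nτ^{ω−1}) expected operations per digit, by averaging Darvay's steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized interior-point algorithm for sparse optimization over products of symmetric cones. We assume that the constraints are independent, that an optimal pair with zero duality gap exists, and that a bound on its size is known. Let the problem have $N$ variables and a given tree decomposition of width $\tau$, where $\tau$ also bounds the dimension of each cone. Then linear and second-order cone programs are solved in $\tilde O(N\tau^{\omega-1})$ expected real operations per digit of accuracy, where $\omega$ is an exponent of matrix multiplication. This matches the known cost of solving linear equations of that width. The previous bound for linear programs was $\tilde O(N\tau^{(\omega+1)/2})$. We also improve the bounds for linear programs with separators of size $N^\alpha$, $1/2<\alpha<1$, and for semidefinite programs in which each constraint lies in one bag of a tree decomposition. The method fixes the Nesterov–Todd scaling, moves the target of Darvay's direction one cone at a time, and averages the resulting full steps.

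**Keywords:** Symmetric cone optimization, interior-point method, Darvay's technique, treewidth, sparse factorization.

## 1. INTRODUCTION

Symmetric cone optimization (SCO) includes linear optimization (LO), second-order cone optimization (SOCO) and semidefinite optimization (SDO). Its primal-dual interior-point theory was developed by Nesterov and Todd [16] and, in Jordan-algebraic form, by Faybusovich [9] and Schmieta and Alizadeh [20]. Darvay [4] obtained a new search direction for LO by taking the square root of the centering equation, and Wang and Bai [23] carried it over to SCO. Kheirfam [15] built a predictor-corrector algorithm on this direction. Over a cone of rank $r$, that algorithm solves $O(\sqrt r)$ Newton systems per digit of accuracy.

Large problems are usually sparse, and their Newton systems are solved by sparse elimination. It is natural to ask whether optimization must cost much more than elimination. For $N$ variables and treewidth $\tau$, elimination takes $\tilde O(N\tau^{\omega-1})$ operations, where $\tilde O$ hides powers of $\log N$. Dong, Lee and Ye [6] solved LO in $\tilde O(N\tau^2)$ operations per digit, and Gu and Song [13] lowered this to $\tilde O(N\tau^{(\omega+1)/2})$. The latter paper also improved the bound of Zhang and Lavaei [24] for SDO of small treewidth. Dong et al. [5] treated LO with small separators. For dense LO, Jiang, Kyng and Zöcklein [14] recently matched the cost of elimination for every value of $\omega$. Their recentering procedure takes $\tilde O(N^2)$ operations and uses a dense projection matrix.

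We close the gap for LO and SOCO of small treewidth, up to logarithmic factors. The table compares our expected costs per digit with the best earlier bounds known to us. In each case the decomposition is part of the input.

| Problem | Earlier bound | This paper |
|---|---|---|
| LO of treewidth $\tau$ | $N\tau^{(\omega+1)/2}$ [13] | $N\tau^{\omega-1}$ |
| SDO of order $n$ and treewidth $\tau$, each constraint in one bag | $n\tau^{2\omega+1/2}$ [13] | $n(\tau^4+\tau^{2\omega-1})$ |
| LO with separators of size $N^\alpha$, $\frac12<\alpha<1$ | $\min\{N^{1/2+2\alpha},N^\omega\}$ [5, 14] | $N^{1+\alpha}+N^{\alpha\omega}$ |

By [17], $\omega$ may be taken arbitrarily close to $9/4$. The exponent of $\tau$ then falls from $13/8$ to $5/4$ for LO and from $5$ to $4$ for SDO. For LO on a three-dimensional grid, the exponent of $N$ falls from $11/6$ to $5/3$. A matrix with $N/\tau$ dense diagonal blocks of order $\tau$ has width $\tau$, so the first bound is already the cost of inverting those blocks.

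We count exact real operations, as specified in Section 2.3, and make no claim about bit complexity. No feasible starting point is needed, only a bound on an optimal pair with zero gap. The output is approximately feasible. It can be made exactly feasible when inner and outer radii of the feasible set are known, as in [6].

The algorithm rests on a property of Darvay's direction. In scaled variables its full step leads to a pair $(e+\xi,e-\xi)$, where $e$ is the identity. We replace this pair by $(u+\xi,u^{-1}-\xi)$ and let $\log u$ drift in the direction $\xi$. We do not need $u$ to converge, or the individual steps to lie in the cone. With constant probability the time average of $\xi$ has only small eigenvalues, and this suffices to reduce the barrier parameter by a constant factor. For LO of width $\tau$ the process needs $\tilde O(N)$ changes of single coordinates, each of cost $\tilde O(\tau)$.

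The closest earlier method is that of [14]. It uses one projection for each long step, a fixed-point equation whose residual corresponds to our $\xi$, an $\ell_1$ bound on the next center, and nonuniformly sampled coordinate steps. We share all four ideas. Exponential parametrizations of primal-dual pairs appear in Permenter [18]. Our potential comes from matrix multiplicative weights [1, 3], and our treatment of infeasibility from [12, 19]. Sketches along an elimination tree are used in [6]. Sampling through a tree of sketches, followed by rejection, is taken from [2]; see also [21]. Our contribution is the averaged process, its analysis, and its implementation in time nearly linear in the size of a sparse orthogonal factor when the individual cones have bounded rank.

Section 2 collects the algebraic tools and defines the search directions and the sparsity parameters. Section 3 states the algorithm, Section 4 proves the complexity bounds, and Section 5 concludes.

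## 2. PRELIMINARIES

### 2.1 Euclidean Jordan algebra

We refer to [8] for the basic theory. Let $\mathcal J=\mathcal J_1\oplus\dots\oplus\mathcal J_k$ be a sum of simple Euclidean Jordan algebras, called *blocks*. Block $i$ has dimension $d_i$ and rank $r_i$, and $N=\sum_i d_i\ge2$. The identity is $e$, the cone of squares is $\mathcal K$, and $x\succeq s$ means $x-s\in\mathcal K$. For LO every $r_i$ equals 1, and for SOCO every $r_i$ is at most 2.

For weights $\gamma_i\ge1$, to be chosen in Section 2.3, put

$$\langle x,s\rangle=\sum_i\gamma_i\operatorname{tr}(x_i\circ s_i),\qquad \|x\|^2=\langle x,x\rangle,\qquad \nu=\langle e,e\rangle=\sum_i\gamma_ir_i .$$

The cone is self-dual for this inner product. Data given for the trace inner product are converted by dividing block $i$ by $\gamma_i$. Let $\|z\|_\infty$ be the largest absolute eigenvalue of $z$. Then

$$\|z_i\|_\infty^2\le\|z_i\|^2/\gamma_i,\qquad |\langle x,z\rangle|\le\|z\|_\infty\langle e,x\rangle\quad(x\in\mathcal K).\tag{1}$$

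For $w\in\operatorname{int}\mathcal K$, the quadratic representation $P(w)$ is a self-adjoint automorphism of $\mathcal K$. It satisfies $P(w)^{\pm1/2}=P(w^{\pm1/2})$, and $(P(w)x)^{-1}=P(w)^{-1}x^{-1}$ for invertible $x$.

**Lemma 1** (Lemma 3.2 in [9]) *For $x,s\in\operatorname{int}\mathcal K$ there is exactly one $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$.*

With this Nesterov–Todd scaling point and a number $\mu>0$, define

$$D=P(w)^{1/2},\qquad v=D^{-1}x/\sqrt\mu=Ds/\sqrt\mu.\tag{2}$$

In particular, $\|v\|^2=\langle x,s\rangle/\mu$.

**Lemma 2** *(i) Let $\bar u$ be a convex combination of points of $\operatorname{int}\mathcal K$, and let $\tilde u$ be the same combination of their inverses. Then $\tilde u\succeq\bar u^{-1}$.*

*(ii) If $x\succeq\frac12\sqrt\mu\,u$ and $s\succeq\frac12\sqrt\mu\,u^{-1}$ for some $u\in\operatorname{int}\mathcal K$, then $v\succeq e/2$.*

**Proof** The spectral theorem gives $z+z^{-1}\succeq2e$ for $z\in\operatorname{int}\mathcal K$. For (i), apply this to $z=P(\bar u)^{-1/2}u$ and average over $u$. The result is $e+P(\bar u)^{1/2}\tilde u\succeq2e$, which is the claim. For (ii), take $z=D^{-1}u$. Then $v\succeq z/2$ and $v\succeq z^{-1}/2$, and we average these inequalities. ∎

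Our potential function is

$$\Phi(z)=\sum_i\Phi_i(z),\qquad \Phi_i(z)=\gamma_i\operatorname{tr}\big(\exp z_i+\exp(-z_i)\big).$$

It satisfies $\Phi(0)=2\nu$, $\Phi_i\ge2\gamma_i$ and $\|z\|_\infty\le\log\Phi(z)$. Its gradient is $\nabla\Phi(z)=\exp z-\exp(-z)$.

**Lemma 3** *If $g\in\mathcal J_i$ and $\|g\|_\infty\le1/2$, then*

$$\Phi(z+g)\le\Phi(z)+\langle\nabla\Phi(z),g\rangle+\|g\|_\infty^2\,\Phi_i(z).$$

**Proof** Put $z'=z_i+\theta g$ and $\varphi(\theta)=\operatorname{tr}\exp z'$. Since $|\varphi'|\le\|g\|_\infty\varphi$, we have $\varphi\le2\varphi(0)$ on $[0,1]$.

Consider the Peirce space belonging to eigenvalues $\lambda,\lambda'$ of $z'$. The derivative of $\exp$ at $z'$ acts on it as the divided difference of $\exp$ at $\lambda,\lambda'$ [22]. Multiplication by $\exp z'$ acts on it as $(\exp\lambda+\exp\lambda')/2$, which is at least as large. Hence

$$\varphi''(\theta)\le\operatorname{tr}(\exp z'\circ g^2)\le2\|g\|_\infty^2\varphi(0).$$

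Apply Taylor's formula, do the same for $(-z,-g)$, add, and multiply by $\gamma_i$. ∎

### 2.2 The problem background

Consider the pair

$$\text{(P)}\quad\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}.$$

Matrices are written in orthonormal coordinates of the blocks. Throughout, the $m$ rows of $A$ are linearly independent. As in [12, 19], we make the following assumption.

**Assumption (A).** A number $\zeta>0$ is known such that some optimal solution $(x^*,y^*,s^*)$ satisfies $\langle x^*,s^*\rangle=0$ and $x^*+s^*\preceq\zeta e$.

The starting point $(\zeta e,0,\zeta e)$ has residuals $r_b=b-\zeta Ae$ and $r_c=c-\zeta e$. Each iterate will satisfy, for some $\sigma\in(0,1]$,

$$Ax=b-\sigma r_b,\qquad A^Ty+s=c-\sigma r_c,\qquad x,s\in\operatorname{int}\mathcal K.\tag{3}$$

Given such an iterate, set $\mu=\sigma\zeta^2$, define $D$ and $v$ by (2), and let $\bar A=\sqrt\mu AD$. The scaled points with half the present residuals form the affine spaces

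$$\mathcal P=\{p:\bar Ap=b-\tfrac\sigma2r_b\},\qquad \mathcal D=\{D(c-\tfrac\sigma2r_c-A^T\hat y)/\sqrt\mu:\hat y\in\mathbb R^m\}.$$

Their direction spaces are orthogonal complements. So for each *target* $u\in\operatorname{int}\mathcal K$ there is exactly one $\xi=\xi(u)$ with

$$u+\xi\in\mathcal P,\qquad u^{-1}-\xi\in\mathcal D.\tag{4}$$

If $\Pi$ is the orthogonal projection onto the row space of $\bar A$, then

$$\xi(u)=\xi^\circ+u^{-1}-\Pi(u+u^{-1}),\qquad \xi^\circ=\Pi p-(I-\Pi)q.\tag{5}$$

Here $p\in\mathcal P$ and $q\in\mathcal D$ are arbitrary, and $\xi^\circ$ does not depend on their choice.

The directions $d_x=u+\xi-v$ and $d_s=u^{-1}-\xi-v$ satisfy $d_x+d_s=u+u^{-1}-2v$. For $u=e$ this is Darvay's equation $d_x+d_s=2(e-v)$, which defines the corrector in [15].

**Lemma 4** *Let $p\in\mathcal P$, $q\in\mathcal D$ and $S(u)=\langle u,q\rangle+\langle u^{-1},p\rangle$. Then*

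$$\langle u-u^{-1},\xi\rangle+\|\xi\|^2+S(u)=\nu+\langle p,q\rangle+\langle p-q,\xi\rangle .$$

**Proof** Expand $\langle u+\xi-p,\ u^{-1}-\xi-q\rangle=0$ and use $\langle u,u^{-1}\rangle=\nu$. ∎

At a feasible iterate one may take $p=q=v$. The lemma then gives $\langle u-u^{-1},\xi\rangle+\|\xi\|^2\le\|e-v\|^2$. Thus Darvay's proximity measure $\|e-v\|$ controls the steps toward all targets at once.

### 2.3 Sparsity and the cost model

A row of $A$ *meets* a block if it is nonzero on it. Passing from $A$ to $\bar A$ does not change this relation.

The problem has *width* $\tau\le N$ if all $d_i\le\tau$ and we are given a tree with $O(N)$ nodes having three properties:

1. Each node carries a *bag* of at most $\tau$ rows.
2. The nodes whose bags contain a given row form a subtree.
3. Each block is assigned to a node whose bag contains all rows meeting that block.

For LO this is a tree decomposition of the graph in which two rows are adjacent when they share a variable, as in [6].

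The algorithm uses a more general structure. A *dissection tree* is a rooted tree of depth $O(\log N)$ in which each inner node has two children. Its leaves are nonempty groups of blocks that partition the set of blocks. The *home* of a row is the lowest node whose subtree contains all blocks that the row meets. For a node $a$, let $E_a$ be the set of rows with home $a$. Let $F_a\supseteq E_a$ be the set of rows that meet a block below $a$ and whose home is $a$ or an ancestor of $a$.

Put $f_a=|F_a|+1$ for an inner node. For a leaf, let $f_a$ be $|F_a|$ plus the total dimension of its group. Let $h_a$ be the sum of the numbers $f$ along the path from the root to $a$, inclusive. For a block $i$ in leaf $a$, write $h_i=h_a$. We define

$$W=\sum_ah_af_a^{\,\omega-1},\qquad \gamma_i=h_id_i.\tag{6}$$

We shall see that $W$ bounds the cost of an orthogonal factorization of $\bar A$, and that $\gamma_i$ is essentially the cost of changing block $i$ of the target. Expensive blocks thus receive large weights, which limits how often they change. Note that

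$$\nu\le W\max_ir_i,\qquad \log\nu=O(\log N).\tag{7}$$

Exact real arithmetic, comparisons, scalar roots, exponentials, logarithms, and uniform or Gaussian samples have unit cost. A Jordan product or spectral decomposition in block $i$ is charged $O(d_ir_i)$ operations. For LO and SOCO these have explicit formulas. For matrix blocks this is the usual idealization of an eigenvalue routine of cubic cost.

Finally, $\omega\in(2,3]$ is any fixed number such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Inversion and Cholesky factorization then have the same cost.

## 3. THE AVERAGING ALGORITHM

We work in the wide neighborhood

$$\mathcal N(\sigma)=\{(x,y,s):\ (3)\text{ holds},\ \ v\succeq e/2,\ \ \|v\|^2\le16\nu\},$$

where $v$ is computed with $\mu=\sigma\zeta^2$. The starting point has $v=e$ and lies in $\mathcal N(1)$. Fix

$$\kappa=200,\qquad T=1000\log(34\nu).$$

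The *target process* is a random jump process $z(t)\in\mathcal J$, $0\le t\le T$, with $z(0)=0$. In state $z$ put $u=\exp z$ and $\xi=\xi(u)$. Block $i$ makes the jump

$$z_i\leftarrow z_i+\xi_i/\rho_i\qquad\text{at rate}\qquad \rho_i=\frac{\kappa}{\gamma_i}\big(\Phi_i(z)+\|\xi_i\|^2\big).\tag{8}$$

Thus the mean velocity of $z$ is $\xi$. The *averaging step* computes

$$\bar u=\frac1T\int_0^Tu\,dt,\qquad \tilde u=\frac1T\int_0^Tu^{-1}dt,\qquad \bar\xi=\xi^\circ+\tilde u-\Pi(\bar u+\tilde u).\tag{9}$$

By (5), $\bar\xi$ is the time average of $\xi$. By (4), $\hat x=\bar u+\bar\xi$ lies in $\mathcal P$ and $\hat s=\tilde u-\bar\xi$ lies in $\mathcal D$. Let $\hat y$ be the multiplier belonging to $\hat s$. The *damped step* goes halfway to this point:

$$x^+=\tfrac12\sqrt\mu\,D(v+\hat x),\qquad y^+=\tfrac12(y+\hat y),\qquad s^+=\tfrac12\sqrt\mu\,D^{-1}(v+\hat s).\tag{10}$$

The new point satisfies the equations in (3) with $3\sigma/4$ in place of $\sigma$.

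```
Algorithm: An averaging algorithm for sparse SCO
---------------------------------------------------------------
Input: an accuracy ε > 0; the bound ζ; a dissection tree.
begin
  x := ζe;  y := 0;  s := ζe;  σ := 1;
  while σ·max{16νζ², ‖r_b‖, ‖r_c‖} > ε do
    compute the scaling (2) and factorize Ā (Section 4.3);
    repeat
      simulate the target process (8) (Section 4.4);
      if the simulation reaches time T, compute (9) and (10);
    until a point (x⁺, y⁺, s⁺) in N(3σ/4) is obtained;
    (x, y, s) := (x⁺, y⁺, s⁺);  σ := 3σ/4;
  end
end
---------------------------------------------------------------
```

One pass through the inner loop is called a *trial*. Different trials use independent random numbers.

## 4. ANALYSIS

Until Section 4.5, fix $(x,y,s)\in\mathcal N(\sigma)$. We first choose the points $p$ and $q$ in Lemma 4. They are used only in the analysis. Put

$$\bar x^*=D^{-1}x^*/\sqrt\mu,\quad \bar s^*=Ds^*/\sqrt\mu,\quad p=\tfrac12(v+\bar x^*)\in\mathcal P,\quad q=\tfrac12(v+\bar s^*)\in\mathcal D .$$

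**Lemma 5** *We have $\langle x,s^*\rangle+\langle x^*,s\rangle\le17\nu\mu$. Moreover, for all $z\in\mathcal J$ and $u=\exp z$,*

$$0\le\langle p,q\rangle\le\tfrac{33}4\nu,\qquad |\langle p-q,z\rangle|\le17\nu\|z\|_\infty,\qquad S(u)\ge\tfrac12\langle v,u+u^{-1}\rangle\ge\tfrac14\Phi(z).$$

**Proof** Let $x^\sigma=\sigma\zeta e+(1-\sigma)x^*$ and $s^\sigma=\sigma\zeta e+(1-\sigma)s^*$. With the multiplier $(1-\sigma)y^*$, these points satisfy the equations in (3). Hence $\langle x-x^\sigma,s-s^\sigma\rangle=0$. Assumption (A) gives $x^\sigma\succeq x^*$, $s^\sigma\succeq s^*$ and

$$\langle x^\sigma,s^\sigma\rangle=\sigma^2\zeta^2\nu+\sigma(1-\sigma)\zeta\langle e,x^*+s^*\rangle\le\nu\mu .$$

Therefore

$$\langle x,s^*\rangle+\langle x^*,s\rangle\le\langle x,s^\sigma\rangle+\langle x^\sigma,s\rangle=\langle x,s\rangle+\langle x^\sigma,s^\sigma\rangle\le17\nu\mu .$$

In scaled form this reads $\langle v,\bar x^*+\bar s^*\rangle\le17\nu$. So $4\langle p,q\rangle=\|v\|^2+\langle v,\bar x^*+\bar s^*\rangle$ lies in $[0,33\nu]$. By (1) and $v\succeq e/2$,

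$$|\langle p-q,z\rangle|\le\tfrac12\langle e,\bar x^*+\bar s^*\rangle\|z\|_\infty\le17\nu\|z\|_\infty .$$

The last claim follows from $p,q\succeq v/2\succeq e/4$. ∎

### 4.1 The averaging step

Write $\bar S=\langle\bar u,q\rangle+\langle\tilde u,p\rangle$ for the time average of $S(u)$.

**Lemma 6** *Almost surely the target process has finitely many jumps in $[0,T]$, and*

$$\mathbb E\int_0^T\sum_i\gamma_i\rho_i\,dt\le38\kappa\nu T.\tag{11}$$

*With probability at least $1/5$,*

$$\bar S\le\langle p,q\rangle+4\nu\qquad\text{and}\qquad\|\bar\xi\|_\infty\le1/34.\tag{12}$$

**Proof** Let $g_i=\xi_i/\rho_i$. By (1) and (8),

$$\rho_i\|g_i\|_\infty^2\le\frac{\|\xi_i\|^2}{\kappa(\Phi_i(z)+\|\xi_i\|^2)}\le\frac1\kappa.\tag{13}$$

Since $\rho_i\ge2\kappa$, Lemma 3 applies to every jump.

Put $\chi(t)=\int_0^t\xi\,dt'$ and $\eta=z-\chi$, and let $\mathcal G$ be the generator of the process $(z,\chi)$. Lemma 3, the first bound in (13), and Lemma 4 give

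$$\mathcal G\Phi(z)\le\langle u-u^{-1},\xi\rangle+\frac{\|\xi\|^2}\kappa\le\nu+\langle p,q\rangle+\langle p-q,\xi\rangle-S(u)-\frac{\|\xi\|^2}2.\tag{14}$$

The process $\eta$ has the same jumps as $z$ and has velocity $-\xi$ between jumps. Its first-order terms therefore cancel, and Lemma 3 and (13) give

$$\mathcal G\Phi(\eta)\le\Phi(\eta)/\kappa.\tag{15}$$

For $M>2\nu$, let $\vartheta$ be the smaller of $T$ and the first time at which $\Phi(z)\ge M$. Up to $\vartheta$ the states and rates are bounded, so Dynkin's formula applies. From (15),

$$\mathbb E\,\Phi(\eta(\vartheta))\le2\nu\exp(T/\kappa).\tag{16}$$

From (14) and Lemma 5,

$$\mathbb E\Big[\Phi(z(\vartheta))+\int_0^\vartheta\big(S+\tfrac12\|\xi\|^2\big)dt\Big]\le2\nu+(\nu+\langle p,q\rangle)T+17\nu\,\mathbb E\|\chi(\vartheta)\|_\infty .$$

We bound the last term using

$$\|\chi\|_\infty\le\log\Phi(z)+\log\Phi(\eta).\tag{17}$$

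Jensen's inequality and (16) give $\mathbb E\log\Phi(\eta(\vartheta))\le\log(2\nu)+T/\kappa$. The inequality $\log\lambda\le\lambda-1$ gives

$$17\nu\log\Phi(z)\le\tfrac12\Phi(z)+17\nu\log(34\nu)-17\nu .$$

Since $34\log(34\nu)+17T/\kappa\le T/4$, we obtain

$$\mathbb E\Big[\tfrac12\Phi(z(\vartheta))+\int_0^\vartheta\big(S+\tfrac12\|\xi\|^2\big)dt\Big]\le\big(\langle p,q\rangle+\tfrac54\nu\big)T\le\tfrac{19}2\nu T.\tag{18}$$

The probability of reaching level $M$ by time $T$ is thus at most $19\nu T/M$. Letting $M\to\infty$ shows that the number of jumps is almost surely finite. By Fatou's lemma, (16) and (18) hold with $\vartheta=T$. Now (11) follows from

$$\sum_i\gamma_i\rho_i=\kappa(\Phi(z)+\|\xi\|^2)\le4\kappa\big(S+\tfrac12\|\xi\|^2\big).$$

By Markov's inequality, the first condition in (12) fails with probability at most

$$\frac{\langle p,q\rangle+5\nu/4}{\langle p,q\rangle+4\nu}\le\frac{38}{49}<0.78 .$$

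Each of the bounds $\Phi(z(T))\le1900\nu T$ and $\Phi(\eta(T))\le200\nu\exp(T/\kappa)$ fails with probability at most $0.01$. When both hold, (17) yields

$$\|\bar\xi\|_\infty=\frac{\|\chi(T)\|_\infty}T\le\frac{\log(380000\,\nu^2T)}T+\frac1\kappa\le\frac7{1000}+\frac1{200}<\frac1{34}.$$

The three failure probabilities sum to less than $4/5$. ∎

### 4.2 The damped step

**Lemma 7** *If (12) holds, then $(x^+,y^+,s^+)\in\mathcal N(3\sigma/4)$.*

**Proof** Let $\mu^+=3\mu/4$. Since $v\succeq e/2$, we have $v\pm\bar\xi\succeq0$. By (10) and Lemma 2(i),

$$x^+\succeq\tfrac12\sqrt\mu\,D\bar u,\qquad s^+\succeq\tfrac12\sqrt\mu\,D^{-1}\bar u^{-1}=\tfrac12\sqrt\mu\,(D\bar u)^{-1}.$$

So both points are interior. As $\mu\ge\mu^+$, Lemma 2(ii) gives $v^+\succeq e/2$.

From $\langle\hat x-p,\hat s-q\rangle=0$, Lemma 5 and (12),

$$\langle\hat x,\hat s\rangle=\bar S-\langle p,q\rangle-\langle p-q,\bar\xi\rangle\le\tfrac92\nu .$$

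Also $\langle v,\hat x+\hat s\rangle=\langle v,\bar u+\tilde u\rangle\le2\bar S\le\frac{49}2\nu$. Hence

$$\langle x^+,s^+\rangle=\frac\mu4\big(\|v\|^2+\langle v,\hat x+\hat s\rangle+\langle\hat x,\hat s\rangle\big)\le\frac{45}4\nu\mu=15\nu\mu^+ .$$

The linear equations were checked after (10). ∎

### 4.3 The factorization

**Lemma 8** *In $O(W+\nu)$ operations one can compute $\xi^\circ$ and a factorization $\bar A=LQ$ with $QQ^T=I$, such that each row $Q_j$ vanishes outside the blocks below the home of row $j$. Thereafter a product with $Q$ or $Q^T$, or a solve with $L$ or $L^T$, costs $O(W)$.*

**Proof** At most $h_i$ rows meet block $i$, so forming $\bar A$ costs $O(\sum_ih_id_ir_i)=O(\nu)$.

We compute the Cholesky factorization $\bar A\bar A^T=LL^T$ by the multifrontal method [7], eliminating the sets $E_a$ from the leaves upward. At a leaf $a$, let $H$ be the Gram matrix of the rows in $F_a$, restricted to the group. At an inner node, let $H$ be the sum of the matrices passed up by its children, padded with zeros. Partition $H$ according to $E_a$ and $F_a\setminus E_a$, factor $H_{11}=L_aL_a^T$, and pass up $H_{22}-H_{21}H_{11}^{-1}H_{12}$. The matrix $H_{11}$ is positive definite because it is a pivot block of $\bar A\bar A^T$. Node $a$ costs $O(f_a^\omega)$.

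Forward substitution on a vector $g=(g_1,g_2)$ supported on $F_a$ involves only the nodes from $a$ to the root. Let $U_a$ be the matrix of the map $g\mapsto L^{-1}g$ on such vectors. If $a'$ is the parent of $a$, then

$$U_ag=\big(L_a^{-1}g_1,\ U_{a'}(g_2-H_{21}H_{11}^{-1}g_1)\big).$$

The second component is absent at the root. The matrix $U_a$ has at most $h_a$ rows and $f_a$ columns, and the formula uses at most $f_a$ columns of $U_{a'}$. So these matrices can be computed from the root downward at cost $O(h_af_a^{\omega-1})$ each.

At a leaf, one more product of this size gives the columns of $Q=L^{-1}\bar A$ belonging to the group. They have the stated support. The factors have $O(\sum_ah_af_a)=O(W)$ entries in all. Finally, $\Pi=Q^TQ$ and $\Pi p=Q^TL^{-1}(b-\frac\sigma2r_b)$. We obtain $\xi^\circ$ from (5) using the point of $\mathcal D$ with $\hat y=0$. ∎

### 4.4 Simulating the target process

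A jump in one block can change $\xi$, and hence the rate, in every block. We therefore maintain the rates implicitly.

Extend the dissection tree by replacing each leaf with a balanced binary tree on its blocks. Homes are unchanged. The new tree has at most $2N$ nodes and depth $\ell=O(\log N)$. Put $\delta=1/(8\ell+8)$.

Let $G$ be a $k_0\times N$ matrix of independent centered Gaussians, with variance $1/(k_0\gamma_i)$ in the columns of block $i$. The number $k_0=O(\log^3N)$ is fixed below. Let $G_a$ be $G$ with all columns of blocks not below $a$ set to zero. Define

$$\rho_a=\sum_{i\text{ below }a}\rho_i,\qquad \tilde\rho_a=\kappa\Big(\sum_{i\text{ below }a}\Phi_i(z)/\gamma_i+\|G_a\xi\|_2^2\Big).$$

Call $G$ *accurate at $z$* if $|\tilde\rho_a-\rho_a|\le\delta\rho_a$ for all nodes $a$. For a fixed state, $\|G_a\xi\|_2^2$ is distributed as $\sum_{i\text{ below }a}\|\xi_i\|^2/(k_0\gamma_i)$ times a chi-square variable with $k_0$ degrees of freedom. The standard tail bound gives

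$$\Pr(G\text{ is not accurate at }z)\le4N\exp(-k_0\delta^2/8).\tag{19}$$

**Lemma 9** *After $O(\nu\log^4N)$ operations of preparation, the following tasks for a block $i$ cost $O(\gamma_i\log^4N)$ operations in total:*

*(i) computing $\xi_i$ and $\rho_i$ exactly;*

*(ii) computing $\tilde\rho_a$ at all nodes on the path to $i$ and at their siblings;*

*(iii) changing $z_i$.*

**Proof** Store $u$, $u^{-1}$, the partial sums of $\Phi_i/\gamma_i$ at all nodes, and $\beta=Q(u+u^{-1})$. By (5), $\xi=\xi^\circ+u^{-1}-Q^T\beta$. At most $h_i$ rows of $Q$ meet block $i$, so (i) costs $O(h_id_i)=O(\gamma_i)$.

For each node $a$, store the vectors $G_aQ_j^T$ for the rows $j$ whose home is $a$ or an ancestor of $a$. At block $i$ they cost $O(k_0\gamma_i)$ to compute. At an inner node they are sums of vectors stored at its children. Also maintain

$$\psi_a=G_a(\xi^\circ+u^{-1})-\sum_{j:\ \text{home of }j\text{ in the subtree of }a}\beta_j\,GQ_j^T .$$

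At an inner node, $\psi_a$ is the sum of the vectors $\psi$ of its children, minus $\sum_{j\in E_a}\beta_jG_aQ_j^T$. All these data can be prepared within the stated bound.

By the support property in Lemma 8,

$$G_a\xi=\psi_a-\sum_{j:\ \text{home of }j\text{ a proper ancestor of }a}\beta_j\,G_aQ_j^T .$$

For each node in (ii) the sum has at most $h_i$ terms. So (ii) costs $O(k_0h_i(\ell+1))$.

For (iii), recomputing $u_i$ and $u_i^{-1}$ costs $O(d_ir_i)=O(\gamma_i)$. At most $h_i$ entries of $\beta$ change, and they are updated in $O(\gamma_i)$ operations. Their homes lie on the path to $i$. Thus $\psi_a$ and the partial sums change only on that path, where we recompute them upward in $O(k_0h_i(\ell+1))$ operations. ∎

The simulation draws $G$ and then repeats the following steps until time $T$.

1. Advance time by an exponential random variable of rate $2\tilde\rho_{\rm root}$.
2. Walk down from the root, choosing each child with probability proportional to its value $\tilde\rho$. Let $i$ be the block reached and $\pi_i$ the product of the probabilities used. We say that $i$ is *proposed*.
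3. Put $\hat\rho_i=2\tilde\rho_{\rm root}\pi_i$. Perform the jump (8) with probability $\min\{1,\rho_i/\hat\rho_i\}$.

The trial is abandoned if the sum of $\gamma_i$ over all proposals exceeds $5000\kappa\nu T$. The integrals in (9) are updated for a block whenever it jumps, and once more at time $T$.

**Lemma 10** *A trial costs $O(W+\nu\log^5N)$ operations. It produces a point of $\mathcal N(3\sigma/4)$ with probability at least $3/20$.*

**Proof** By Lemma 9 and the limit on proposals, the simulation costs $O(\nu T\log^4N)$. By Lemma 8, forming (9) and (10) and testing the result cost $O(W+\nu)$.

Block $i$ is proposed at rate $\hat\rho_i$. With exact values $\rho_a$, the product defining $\hat\rho_i$ would telescope to $2\rho_i$. This product has at most $2\ell+1$ numerators and denominators, and $(1-\delta)^{2\ell+1}\ge3/4$. Hence

$$\rho_i\le\hat\rho_i\le3\rho_i\qquad\text{for all }i\text{, whenever }G\text{ is accurate}.\tag{20}$$

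We now couple the simulation with the exact process. For each block take an independent Poisson process of points $(t,\theta)$ with unit intensity on $[0,T]\times[0,\infty)$, independent of $G$. The exact process jumps at the points with $\theta\le\rho_i$, where rates are evaluated just before time $t$. The simulation proposes at the points with $\theta\le\hat\rho_i$, and jumps if also $\theta\le\rho_i$. Both have the required laws. By (20), if $G$ is accurate at every state of the exact path, the two paths agree for as long as the trial runs.

The exact path is independent of $G$. By (11) it has at most $1+38\kappa\nu T$ states in expectation. By (7) and (19), we can choose $k_0=O(\log^3N)$ so that $G$ is accurate at all these states with probability at least $39/40$.

Along the exact path, count the points with $\theta\le\hat\rho_i$ that occur while $G$ is accurate, giving each the weight $\gamma_i$. By (11) and (20), their expected total weight is at most $114\kappa\nu T$. It exceeds $5000\kappa\nu T$ with probability less than $1/40$.

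So the simulation reproduces the whole exact path with probability at least $19/20$. Lemmas 6 and 7 give success with probability at least $1/5-1/20$. ∎

### 4.5 Complexity bound

Put

$$\Lambda=\log\big(2+\max\{16\nu\zeta^2,\|r_b\|,\|r_c\|\}/\varepsilon\big).$$

An *$\varepsilon$-solution* is a triple with $x,s\in\mathcal K$ for which $\langle x,s\rangle$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\varepsilon$.

**Theorem 11** *Suppose that (A) holds and a dissection tree is given. With probability one, the algorithm returns an $\varepsilon$-solution after $O(\Lambda)$ factorizations. Its expected number of operations is*

$$O\big((W+\nu\log^5N)\Lambda\big).$$

*If the blocks have bounded rank, this is $\tilde O(W\Lambda)$.*

**Proof** Every accepted iterate lies in $\mathcal N(\sigma)$. Its gap is therefore at most $16\nu\zeta^2\sigma$, and its residuals are $\sigma r_b$ and $\sigma r_c$. Each iteration multiplies $\sigma$ by $3/4$. It uses one factorization and, by Lemma 10, at most seven trials in expectation. The bounds follow from Lemmas 8 and 10 and from (7). ∎

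**Lemma 12** *For a problem of width $\tau$, a dissection tree with $O(N/\tau)$ nodes, $f_a=O(\tau\log N)$ and $h_a=O(\tau\log^2N)$ can be built in $\tilde O(N\tau)$ operations.*

**Proof** Choose a centroid of the given tree, that is, a node whose removal leaves components of at most half the size. List the blocks assigned to it. Then list the blocks of the components, one component after another, by the same rule. Each component arising in the recursion occupies an interval of the list.

Fix a cut of the list, and suppose that a row meets blocks on both sides. Take one such block from each side, and the smallest component containing both. The path between their nodes contains the centroid of that component, so the row lies in the bag of that centroid. The components whose intervals contain the cut are nested, and there are $O(\log N)$ of them. Thus $O(\tau\log N)$ rows cross any cut.

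Divide the list into consecutive groups of dimension between $\tau$ and $2\tau$, the last possibly smaller. Build a balanced binary tree on these groups. At an inner node $a$, each row of $F_a$ crosses an end of the interval of $a$ or the cut between its children. At a leaf, each row of $F_a$ crosses an end of the group or is supported in it. By linear independence, at most $2\tau$ rows are of the latter kind. The bounds follow. ∎

For this tree, (6) gives $W=\tilde O(N\tau^{\omega-1})$ and $\nu=\tilde O(\tau\sum_id_ir_i)$. Theorem 11 now yields the main result.

**Theorem 13** *Under Assumption (A), an $\varepsilon$-solution of an SCO problem of width $\tau$ can be computed in*

$$\tilde O\Big(\Big(N\tau^{\omega-1}+\tau\sum_id_ir_i\Big)\Lambda\Big)$$

*expected operations. For LO and SOCO the bound is $\tilde O(N\tau^{\omega-1}\Lambda)$.*

To obtain exactly feasible points, we replace (A) by a condition on (P) alone.

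**Assumption (B).** Numbers $0<R_0\le R_1$ are known such that every feasible $x$ satisfies $x\preceq R_1e$, and some feasible $x^\circ$ satisfies $x^\circ\succeq R_0e$. The point $x^\circ$ need not be known.

**Lemma 14** *Let (B) hold and $0<\varepsilon\le1$. A feasible point of (P) with objective value within $\varepsilon R_1\|c\|_\infty$ of the optimum can be computed within the bounds of Theorems 11 and 13, with $\Lambda$ replaced by $\Lambda'=\log(NR_1/(\varepsilon R_0))$.*

**Proof** Rescale so that $R_1=1$ and, unless $c=0$, $\|c\|_\infty=1$. By (1), the objective varies by at most $2\nu$ on the feasible set.

Put $\theta=\varepsilon/(4\nu)$ and substitute $x=\theta R_0e+x'$ with $x'\in\mathcal K$. This changes only $b$. It raises the optimal value by at most $2\theta\nu=\varepsilon/2$, as we see by mixing an optimal point with $x^\circ$ in proportions $1-\theta$ and $\theta$.

The shifted problem has a compact feasible set containing a point $\succeq R_0e/2$. It therefore has an optimal pair with zero gap, and the dual slack satisfies $\frac12R_0\langle e,s^*\rangle\le2\nu$. So (A) holds for it with $\zeta=5\nu/R_0$.

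Run the iterations until $\sigma\le\varepsilon/(68\nu\zeta^2)$, which takes $O(\Lambda')$ of them. From the last iterate $x'$ form

$$x''=(x'-\sigma\zeta e)/(1-\sigma).$$

By (3), $x''$ satisfies the shifted equations exactly. Also $x''\succeq-2\sigma\zeta e\succeq-\theta R_0e$, so $\theta R_0e+x''$ is feasible for (P). By Lemma 5, the value of $x''$ exceeds the shifted optimum by

$$\langle s^*,x''\rangle\le2\langle s^*,x'\rangle\le34\nu\sigma\zeta^2\le\varepsilon/2 .$$

The two errors sum to at most $\varepsilon$. ∎

In the last result, a tree decomposition of a graph is understood to have linearly many bags. Part (i) uses the bipartite graph joining a row to the variables it contains. Its treewidth exceeds that of the row graph in Section 2.3 by at most one, and can be much smaller.

**Corollary 15** *Under (B), the guarantee of Lemma 14 can be met with the following expected costs.*

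*(i) For LO, given a tree decomposition of the bipartite graph of $A$ with bags of size at most $\tau\le N$, the cost is $\tilde O(N\tau^{\omega-1}\Lambda')$.*

*(ii) Consider $\min\{\operatorname{tr}(CX):\operatorname{tr}(A_jX)=b_j,\ X\succeq0\}$ with matrices of order $n$. Suppose that a tree decomposition on $\{1,\dots,n\}$ with bags of size at most $\tau\le n$ is given. Suppose that each $A_j$, and each nonzero entry of $C$, is supported on the principal submatrix of some bag. Then the cost is $\tilde O(n(\tau^4+\tau^{2\omega-1})\Lambda')$. The output consists of the principal submatrices on the bags of a feasible $X$, whose error is at most $\varepsilon R_1\|C\|_F$.*

*(iii) For LO with a dissection tree satisfying $f_a=O(N_a^\alpha)$, where $N_a$ is the number of variables below $a$, the cost is $\tilde O((N^{1+\alpha}+N^{\alpha\omega})\Lambda')$.*

**Proof** We first normalize a decomposition of a graph with $n$ vertices. Root it, and make it binary by duplicating bags. Insert bags so that the root has at most one vertex and each other bag has at most one vertex absent from its parent. There are still $O(n)$ bags. Repeatedly remove a lowest subtree with at least $\tau$ nodes. This splits the tree into $O(n/\tau)$ connected pieces of at most $2\tau$ nodes. Merge each piece into one bag and make the tree binary again. The result has $O(n/\tau)$ bags of size $O(\tau)$ and maximum degree three.

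(i) Give each variable a nonnegative copy in each bag containing it, and equate the copies along tree edges. Attach each coefficient of $A$ to a copy in a bag containing both its row and its variable. Attach each coefficient of $c$ to any one copy. The new problem is equivalent, has $O(N)$ variables and satisfies (B).

Its rows are independent. Indeed, restrict a vanishing combination of rows to vectors whose copies agree. This shows that the original rows have zero coefficients. The copy equations are independent because they follow the edges of trees.

At each node take the original rows in its bag and the copy equations of its incident edges. This shows that the width is $O(\tau)$, and Lemma 14 applies.

(ii) We use the clique tree conversion of [10]. Introduce a positive semidefinite matrix for each bag, and equate shared entries along tree edges. Assign each constraint and each entry of $C$ to a bag containing it. A partial matrix with chordal pattern has a positive semidefinite completion whenever all its clique submatrices are positive semidefinite [11]. So the new problem is equivalent and satisfies (B). Its rows are independent as in (i).

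By independence, $O(\tau^2)$ original constraints are assigned to each bag. The new problem thus has width $O(\tau^2)$, dimension $O(n\tau)$ and $\sum_id_ir_i=O(n\tau^2)$. Its objective satisfies $\|c\|_\infty\le\|C\|_F$. Substitution in Theorem 13 and Lemma 14 gives the claim.

(iii) Here $h_a=\tilde O(N^\alpha)$. At each depth the numbers $N_a$ sum to at most $N$, so $\sum_af_a^{\omega-1}=\tilde O(N+N^{\alpha(\omega-1)})$. Hence $W=\tilde O(N^{1+\alpha}+N^{\alpha\omega})$. ∎

For example, suppose that the variables lie on a cubic grid and each row involves only variables within a bounded distance of one another. Recursive bisection then gives (iii) with $\alpha=2/3$.

## 5. CONCLUSION

Averaging Darvay's steps over a moving target reduces the barrier parameter by a constant factor with one factorization. For cones with blocks of bounded rank, the remaining work is nearly linear in the storage of the sparse orthogonal factor. Under Assumption (A), LO and SOCO problems of width $\tau$ are therefore solved in $\tilde O(N\tau^{\omega-1})$ expected real operations per digit.

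Two gaps remain. For blocks of large rank, the term $\tau\sum_id_ir_i$ can exceed the cost of the factorization. Also, storing $Q$ explicitly can cost more than computing the Cholesky factor alone. For planar problems our bound is $\tilde O(N^{3/2})$ per digit, the same as in [5], whereas nested dissection needs only $O(N^{\omega/2})$ operations. We do not know whether optimization can reach the Cholesky cost in these cases.
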